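# A Sharp Square-Root Limit on the Stability Window of Normalized Momentum Descent in Quadratic Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic valley, momentum $\beta$ keeps normalized gradient descent locally stable until the normalized sharpness $\rho$ reaches $2K_\beta$, where $K_\beta=(1+\beta)/(1-\beta)$. We determine how much of this window holds from every starting point, for a zero initial buffer and $\beta\to1$. The threshold is $(s_*+o(1))\sqrt{K_\beta}$. The constant $s_*\approx4.22$ is given by a Bessel series and depends on neither the dimension nor the spectrum. Below the threshold, every run converges to the valley floor and reaches full speed. Above it, some runs converge to a long cycle whose speed is a vanishing fraction of full speed, and in valleys with one sharp direction their starting points fill an open set. We also show that the local guarantee is fragile. When $C_0\sqrt{K_\beta}\le\rho\le(2-\delta)K_\beta$, with $C_0$ absolute and $\delta$ fixed, its best possible radius is $e^{-\Theta(\rho)}$. Initializing the buffer with the first gradient restores a radius polynomial in $1-\beta$.

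## 1 Introduction

Normalized gradient descent with momentum (`NormGD-M`) is the Euclidean member of the family that contains `Signum` and `Muon`. Anonymous (2026) identifies two ways in which momentum speeds it up without gradient noise. Momentum widens the range of learning rates for which the iterates travel straight down a valley, and it increases their speed once they oscillate. This paper concerns the first mechanism, the *extended stability window*.

The window is measured by the normalized sharpness $\rho$, which is the learning rate times the top curvature divided by the slope of the valley. Without momentum, straight motion is stable for $\rho<2$. With momentum, Theorem E.3 of Anonymous (2026) proves stability for $\rho<2K_\beta$, provided that the run starts within an unspecified radius of the floor. The discussion after that theorem notes that it gives neither a global basin nor a radius uniform in $\beta$. From arbitrary starting points, that paper obtains full speed only for $\rho\le2$. This leaves the following question:

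*How much of the extended window is independent of the initialization, and how close to the floor must a run start in the rest of it?*

The threshold $2K_\beta$ comes from perturbations that alternate at every update. We show that the global threshold comes from much slower oscillations. Each time the buffer passes near zero in the sharp directions, the discrete update can add energy to the oscillation. This gain can offset the damping once $\rho$ is of order $\sqrt{K_\beta}$.

We prove the following on quadratic valleys, for a zero initial buffer and $\beta$ close to one.

- **A sharp global window.** Every run reaches full speed if $\rho\le s\sqrt{K_\beta}$ for a fixed $s<s_*$. If $\rho\ge s\sqrt{K_\beta}$ for a fixed $s>s_*$, every valley has a run whose relative speed is $O(\log K_\beta/\rho)$ (Theorem 3.1).
- **An exponentially small radius.** For $\rho\ge C_0\sqrt{K_\beta}$, such slow runs start within $e^{-\rho/100}$ of the floor. Up to the constant in the exponent, this is optimal for $\rho\le(2-\delta)K_\beta$ (Theorem 3.2).
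- **Failure on open sets.** With one sharp direction, both failures occur on open sets of starting points, so no almost-everywhere statement avoids them.

Section A discusses related work, and Sections B to E contain the proofs.

## 2 A resonance model of `NormGD-M`

This section sets up the dynamics and explains where the constant $s_*$ comes from.

### 2.1 Open quadratics and the buffer recurrence

Let
$$L(x)=\tfrac12x^\top Hx+b^\top x,\qquad 0\ne H\succeq0,\qquad 0\ne b\in\operatorname{Ker}H .$$
For $\eta>0$, $0<\beta<1$ and $m_0=0$, `NormGD-M` iterates
$$m_{k+1}=\beta m_k+(1-\beta)\nabla L(x_k),\qquad x_{k+1}=x_k-\eta\,m_{k+1}/\|m_{k+1}\| .$$
We write
$$\varepsilon=1-\beta,\qquad \gamma=\frac{1+\beta}2,\qquad \rho=\frac{\eta\lambda_{\max}(H)}{\|b\|},\qquad \alpha=\varepsilon\rho,\qquad z_k=\frac{Hx_k}{\|b\|}.$$

Following Anonymous (2026), decompose $m_k=\|b\|p_k+h_kb$ with $p_k\in\operatorname{Range}H$ and $h_k=1-\beta^k$. Let $A=\varepsilon\eta H/\|b\|$, restricted to $\operatorname{Range}H$, so that $0\prec A\preceq\alpha I$. Eliminating $z_k=(p_{k+1}-\beta p_k)/\varepsilon$ gives, for $k\ge1$,
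$$p_{k+1}-(1+\beta)p_k+\beta p_{k-1}=-\frac{Ap_k}{\sqrt{h_k^2+\|p_k\|^2}},\qquad p_0=0,\quad p_1=\varepsilon z_0. \tag{1}$$
The *limit recurrence* is (1) with $h_k=1$. It is a preconditioned heavy-ball iteration on $f(p)=\sqrt{1+\|p\|^2}$.

Progress is measured by $V_T=(L(x_0)-L(x_T))/(\eta T)$. Every run has bounded $z_k$ (Lemma B.1), so only the linear part of $L$ contributes in the limit:
$$V_T=\frac{\|b\|}{T}\sum_{k=1}^T\frac{h_k}{\sqrt{h_k^2+\|p_k\|^2}}+O(1/T). \tag{2}$$
A run *straightens* if $z_k\to0$, or equivalently $p_k\to0$. In that case $V_T$ tends to the full speed $\|b\|$. The best radius in the local theorem is
$$R=\inf\{\|z_0\|:\text{the run does not straighten}\},\qquad \inf\emptyset=\infty .$$

### 2.2 An illustrative example: a four-cycle inside the window

Let $H$ have rank one and put $\varphi(x)=x/\sqrt{1+x^2}$. The sequence $c,c',-c,-c',\dots$ solves the limit recurrence exactly when
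$$K_\beta c-c'=\rho\varphi(c),\qquad K_\beta c'+c=\rho\varphi(c').$$
Take $\beta=0.9$, for which the local window is $\rho<38$. Both equations hold for $c^2=3029/5376$, $c'=2c/3$ and $\rho=\frac{55}3\sqrt{1+c^2}\approx22.9$.

The linearization over two updates has determinant $0.81$ and trace about $-1.61$, so this cycle is attracting. By Lemma D.5(i), an open set of zero-buffer runs converges to it. Their speed is about $0.85\|b\|$.

### 2.3 From one cycle to an energy balance

Define
$$S(u,\xi)=\lim_{N\to\infty}\sum_{|i|\le N}\varphi\big(u(\xi+i)\big)-2\xi,\qquad J(u)=\max_\xi S(u,\xi),\qquad s_*=\min_{u>0}\frac{u}{\sqrt{3J(u)}}. \tag{3}$$
Lemma B.2 shows that these are well defined and that
$$S(u,\xi)=\frac4u\sum_{m\ge1}\mathsf K_1\!\Big(\frac{2\pi m}u\Big)\sin(2\pi m\xi), \tag{4}$$
where $\mathsf K_1$ is the modified Bessel function. Evaluating this series gives $s_*\approx4.22$. No proof uses the numerical value.

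The following heuristic motivates (3). Suppose that a scalar buffer crosses zero with velocity $u$. Because $f'$ is sampled only at discrete times, the energy $(p_{k+1}-p_k)^2/(2\alpha)+f(p_k)$ changes by a quadrature error, which can be as large as $uJ(u)$. The buffer then follows a parabolic arch for about $2u/\alpha$ updates and loses
$$\frac{2\varepsilon u^3}{3\alpha^2}\approx \frac{u^3K_\beta}{3\rho^2}$$
to damping. The gain can match the loss for some $u$ exactly when $\rho\ge s_*\sqrt{K_\beta}$.

## 3 Provable limits of the stability window

### 3.1 Arbitrary initializations: the sharp threshold

The balance above is exact to leading order in every dimension.

**Theorem 3.1 (Sharp global window).** *For every $s>0$ with $s\ne s_*$, there are $\beta_s<1$ and $C_s$, depending only on $s$, such that the following hold for all $\beta\in[\beta_s,1)$ and all open quadratics.*

*(a) If $s<s_*$ and $\rho\le s\sqrt{K_\beta}$, then every run straightens. Thus $R=\infty$ and $V_T\to\|b\|$.*

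*(b) If $s>s_*$ and $\rho\ge s\sqrt{K_\beta}$, then there is a run for which $(z_k,p_k)$ converges to a cycle whose period is of order $\sqrt{K_\beta}$, and*
$$\lim_{T\to\infty}V_T\le C_s\|b\|\frac{\log K_\beta}{\rho}.$$
*If $H$ has rank one, this holds for a nonempty open set of starting points $x_0$.*

As $\beta\to1$, the global window therefore grows without bound, but it covers a vanishing fraction of the local window. The transition is abrupt. Across $s_*$, the worst relative speed falls from one to $O(\log K_\beta/\sqrt{K_\beta})$.

### 3.2 Initializations near the floor: the optimal radius

The cycles in Theorem 3.1(b) have large amplitude. Starting near the floor nevertheless does not rule them out.

**Theorem 3.2 (Exponentially small radius).**

*(a) There are absolute constants $C_0>s_*$ and $\beta_0<1$ with the following property. If $\beta\ge\beta_0$ and $\rho\ge C_0\sqrt{K_\beta}$, then the run in Theorem 3.1(b), with $s=C_0$, can be chosen with $\|z_0\|<e^{-\rho/100}$. In rank one, so can the open set. In particular, $R\le e^{-\rho/100}$.*

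*(b) For every $\delta\in(0,1)$ there are $C_\delta$ and $\beta_\delta<1$ with the following property. If $\beta\ge\beta_\delta$ and $\sqrt{K_\beta}\le\rho\le(2-\delta)K_\beta$, then $R\ge e^{-C_\delta\rho}$. Under the same conditions, if the buffer is initialized as $m_0=\nabla L(x_0)$, then every run with $\|z_0\|\le(1-\beta)^4/8$ straightens.*

The zero buffer is responsible for the exponential scale. Its flat component $h_k$ starts small, so the effective sharpness $\rho/h_k$ exceeds $2K_\beta$ for a number of updates of order $\rho$. An exponentially small deviation can grow during this time, and successive crossings can then add energy until the run reaches a long cycle.

Part (a) places no upper bound on $\rho$. For $\rho>2K_\beta$ and $\beta$ close to one, it gives an open set of rank-one runs that start near the floor and never acquire the period-two orbit.

## 4 Conclusion

On open quadratics, the extended stability window holds globally up to $(s_*+o(1))\sqrt{K_\beta}$ and no further. Between $C_0\sqrt{K_\beta}$ and $(2-\delta)K_\beta$, the best radius of the local guarantee is $e^{-\Theta(\rho)}$.

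These are worst-case statements for $\beta$ near one. The constant $C_0$ is large and unoptimized, and we do not estimate how likely a random starting point is to fail. The radius for $s_*<\rho/\sqrt{K_\beta}<C_0$ also remains undetermined.

## A Related work

**Momentum in valleys.** The model, its reduction to the sharp directions, and the local threshold are due to Anonymous (2026). Lu et al. (2026) prove that the factor $K_\beta$ governs the admissible learning rate of unnormalized heavy ball started on the river of a curved valley.

Itin (2026) studies our scalar limit recurrence as the "relativistic" kinetic map. He analyzes its local stability and numerically finds period-four and other attractors beyond the local threshold. He also reports a large cycle below the threshold for a different kinetic map. Coexisting attractors have thus been observed before. Our contribution is the sharp threshold for global convergence and the size of the zero-buffer basin.

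**Global convergence of heavy ball.** For convex functions with 1-Lipschitz gradient, Ghadimi et al. (2014) prove convergence for step sizes $\alpha<2(1-\beta)$, which corresponds to $\rho<2$. Goujaud et al. (2023) construct cycles on smooth strongly convex functions, and Pasechnyuk-Vilensky and Takáč (2026) characterize dimension-uniform convergence on that class. On sufficiently ill-conditioned functions, cycles occur at step sizes of order $1-\beta$. Theorem 3.1(a) reaches order $\sqrt{1-\beta}$ by using the specific function $f$. Liu et al. (2026) give a designed objective on which an interval of zero-velocity starts approaches a three-cycle.

**Tools from dynamics.** Step-size resonance at close encounters is familiar in numerical integration (Rauch & Holman, 1999). The energy corrections in Section C follow the idea of modified energies (Hairer et al., 2006). Lemma D.2 is a damped discrete form of Lyapunov's criterion for Hill's equation (Magnus & Winkler, 1966). Proposition D.4 uses the anti-integrable viewpoint of Aubry and Abramovici (1990), and Lemma D.5 uses discrete Prüfer angles (Teschl, 2000). We prove the versions that we need.

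## B Key lemmas

**Notation.** We write $\Delta q_k=q_{k+1}-q_k$ and $v_k=\Delta p_k$. The first lemma repeats an argument from the proof of Theorem E.2 of Anonymous (2026).

**Lemma B.1 (Boundedness).** *Every run has bounded $z_k$ and $p_k$.*

*Proof.* By (1), $\|v_k\|\le\beta\|v_{k-1}\|+\alpha$. Hence $z_k-p_{k+1}=\beta v_k/\varepsilon$ is bounded in norm by some $B$. In an eigenbasis of $H$, a coordinate of $z_k$ with absolute value above $B$ has the same sign as that coordinate of $p_{k+1}$. The next update therefore moves it in the direction of zero. Every update changes a coordinate by at most $\rho$, so $z_k$ is bounded, and so is $p_k$. ∎

We extend (3) by $S(\infty,\xi)=1-2\xi$ for $0<\xi<1$ and $J(\infty)=1$.

**Lemma B.2 (The crossing function).** *For $0<u<\infty$, the function $S(u,\cdot)$ is odd and 1-periodic, satisfies (4), and has derivative*
$$\partial_\xi S(u,\xi)=u\sum_{i\in\mathbb Z}\varphi'\big(u(\xi+i)\big)-2. \tag{5}$$
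*The function $J$ is positive and continuous on $(0,\infty]$, and the minimum in (3) is attained at some $u_*\in(0,\infty)$. For $0<u\le\infty$ and $0\le c<J(u)$, there is $\xi\in[\frac12,1)$ with $S(u,\xi)=-c$ and $\partial_\xi S(u,\xi)<0$.*

*Proof.* The partial sums in (3) vanish at $\xi=0$, and their derivatives converge locally uniformly because $\varphi'(x)=(1+x^2)^{-3/2}$. This proves existence, joint continuity and (5). The right side of (5) is even and 1-periodic, with mean zero. Thus $S$ is odd and 1-periodic. Poisson summation and Basset's integral $\int\varphi'(x)e^{-itx}dx=2|t|\mathsf K_1(|t|)$ give (4).

Next,
$$\varphi'(x)=\Gamma(3/2)^{-1}\int_0^\infty t^{1/2}e^{-t}e^{-tx^2}dt.$$
Every 1-periodized centered Gaussian is strictly increasing on $[\frac12,1]$, by Jacobi's triple product formula. So $S(u,\cdot)$ is strictly convex on $[\frac12,1]$. It vanishes at both endpoints, and by oddness its minimum there is $-J(u)<0$. The last assertion follows, and it is immediate for $u=\infty$.

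Since $\partial_\xi S\ge-2$, we have $J\le1$. Since $S(u,\xi)\to1-2\xi$ on $(0,1)$, we have $J(u)\to1$ as $u\to\infty$. The exponential decay of $\mathsf K_1$ gives $J(u)/u^2\to0$ as $u\to0$. Hence the minimum in (3) is attained. ∎

## C Proof of global straightening

Fix $s<s_*$. In this section only, $\alpha$ denotes the upper bound $s\sqrt{2\varepsilon}$ on $\|A\|$, so that $\varepsilon=\alpha^2/(2s^2)$.

Constants $C$ and terms $o(1)$, taken as $\beta\to1$, are uniform in the dimension, the spectrum and the run. The symbol $O(1)$ denotes a quantity that is bounded in $T$ for a fixed run. Unmarked sums and integrals run over $[1,T]$.

Let $p(t)$ be the piecewise linear interpolation of $p_k$, let $v(t)=v_k$ on $[k,k+1)$, and let $F(t)=f(p(t))$. Since $f$ is the restriction of a Euclidean norm to an affine hyperplane,
$$\|D^jf(p)\|\le C_jf(p)^{1-j},$$
with constants independent of the dimension.

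For $\psi_k(t)=f(p_k+tv_k)$, define the trapezoid error and its corrected version:
$$\tau_k=\psi_k(1)-\psi_k(0)-\tfrac12\big(\psi_k'(0)+\psi_k'(1)\big),\qquad r_k=\tau_k+\tfrac1{12}\big(\psi_k''(1)-\psi_k''(0)\big).$$
Integration by parts gives
$$r_k=\int_0^1\Big(\frac1{12}-\frac{t(1-t)}2\Big)\psi_k'''\,dt=\int_0^1\frac{t^2(1-t)^2}{24}\psi_k^{(5)}\,dt,$$
and therefore
$$|r_k|\le C\min\{\|v_k\|^3,\|v_k\|^5\}\int_k^{k+1}F^{-2}\,dt. \tag{6}$$

### C.1 Energy gained at crossings

**Lemma C.1.** *Every run satisfies*
$$\sum r_k\le\Big(\frac1{2s_*^2}+o(1)\Big)\alpha\int\|v\|^2+O(1),\qquad \int\frac{\|v\|^3}{F^2}\le o(1)\int\|v\|^2+O(1).$$

*Proof.* We isolate the fast passages near the origin and charge each one to its own time window.

**Step 1: Slow times.** Put $\sigma=\alpha^{1/5}$, and call $t$ *fast* if $F(t)\le\sigma\|v(t)\|^2/\alpha$. At all other times, $\|v\|\le\alpha^{2/5}F^{1/2}$. Since $F\ge1$, this gives
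$$\|v\|^3/F^2\le\alpha^{2/5}\|v\|^2,\qquad \|v\|^5/F^2\le\alpha^{6/5}\|v\|^2. \tag{7}$$

**Step 2: Disjoint windows.** By (1), eventually $\|v_k\|\le2\alpha/\varepsilon$ and
$$\|v_k-v_{k-1}\|\le\alpha+\varepsilon\|v_{k-1}\|\le3\alpha .$$
We ignore times before this stage, times within $7/\varepsilon$ of its start, and times within $7/\varepsilon$ of $T$. They contribute $O(1)$.

Let $t_0$ be a remaining fast time and put $u=\|v(t_0)\|$. Since $F\ge1$, we have $\alpha/u\le\sigma^3$. For $|t-t_0|\le3u/\alpha$ we have $\|v(t)\|\le11u$, and so
$$\|v(t)-v(t_0)\|\le a(u)\,(|t-t_0|+1),\qquad a(u):=\alpha+11\varepsilon u\le23\alpha. \tag{8}$$
The *core* of $t_0$ is the smallest interval with integer endpoints that contains $\{|t-t_0|\le\sqrt\sigma u/\alpha\}$. Its *window* is
$$W=\{|t-t_0|<(1-3\sqrt\sigma)u/a(u)\}.$$
For small $\alpha$, the window contains the core.

Repeatedly select a fast time of largest speed outside the cores already selected. The selected times are at least one unit apart, so the process ends with all remaining fast times covered.

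Suppose $t_1$ is selected after $t_0$, and put $\ell=|t_1-t_0|>\sqrt\sigma u/\alpha$. Both $p(t_0)$ and $p(t_1)$ have norm at most $\sigma u^2/\alpha$. If $\ell\le3u/\alpha$, integrating (8) gives
$$2\sigma u^2/\alpha\ge\ell\big(u-a(u)-a(u)\ell/2\big).$$
Hence $\ell\ge2(1-3\sqrt\sigma)u/a(u)$. This also holds if $\ell>3u/\alpha$. Since $u/a(u)$ is increasing in $u$, the selected windows are disjoint.

By (8), each window satisfies
$$\alpha\int_W\|v\|^2\ge2\alpha\int_0^{|W|/2}\big(u-a(u)-a(u)t\big)^2dt=\Big(\frac23-o(1)\Big)\frac{\alpha u^3}{a(u)}. \tag{9}$$

**Step 3: A rough bound on a core.** On a core, (8) gives $\|v(t)-v(t_0)\|=o(1)u$. Thus $x(t)=\langle p(t),v(t_0)\rangle/u$ increases at rate at least $u/2$. Since $F^2\ge1+x^2$, the integral of $F^{-2}$ over the core is at most $2\pi/u$. Consequently,
$$\int_{\rm core}\frac{\|v\|^3}{F^2}\le Cu^2,\qquad \sum_{\rm core}|r_k|\le C\min\{u^2,u^4\}. \tag{10}$$
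By (9), $u^2\le C(\alpha/u)\int_W\|v\|^2$. Together with (7), this proves the second assertion.

**Step 4: The sharp bound on a core.** We claim that
$$\sum_{\rm core}r_k\le\Big(\frac1{3s_*^2}+o(1)\Big)\frac{\alpha u^3}{a(u)}. \tag{11}$$
Otherwise, some sequence of runs and cores with $\beta\to1$ violates (11) by a fixed margin in the coefficient. By (10), their speeds $u$ stay away from $0$ and $\infty$. Passing to a subsequence, $u\to\bar u\in(0,\infty)$ and $\alpha/a(u)\to1$.

Since $|x(t_0)|\le\sigma u^2/\alpha$, the values of $x$ at the two ends of the core tend to $-\infty$ and $+\infty$. Let $k$ be the first integer in the core with $x(k)\ge0$. The core extends unboundedly on both sides of $k$. Within it, (6) bounds $|r_{k+j}|$ by a constant multiple of $1/(1+j^2)$, so we may pass to the limit term by term.

If $\|p_k\|\to\infty$ along a subsequence, every term tends to zero, which is a contradiction. Otherwise, take a subsequence along which the Gram matrix of $(p_k,v_k)$ converges. Then
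$$f(p_k+tv_k)\longrightarrow\psi(t)=\sqrt{\Lambda^2+\bar u^2(t+\xi)^2}$$
for some $\Lambda\ge1$ and $\xi\in\mathbb R$.

For each fixed $j$, we have $p_{k+j}-p_k-jv_k\to0$ and $v_{k+j}-v_k\to0$. The term $r_{k+j}$ is a continuous function of the Gram matrix of $(p_{k+j},v_{k+j})$. It therefore converges to the corrected trapezoid error of $\psi$ on $[j,j+1]$.

In the sum over $j$, the $\psi''$ terms telescope to zero, and $\psi'(N)+\psi'(-N)\to0$. The limit of the sum is thus
$$\lim_{N\to\infty}\Big[\psi(N)-\psi(-N)-\sum_{|j|\le N}\psi'(j)\Big]=-\bar u\,S(\bar u/\Lambda,\xi)\le\bar uJ(\bar u/\Lambda)\le\frac{\bar u^3}{3s_*^2}.$$
This contradiction proves (11). Combining (9) and (11) on the cores with (6) and (7) elsewhere proves the first assertion. ∎

### C.2 Proof of Theorem 3.1(a)

Put $g_k=\nabla f(p_k)$, $w_k=(v_k+v_{k-1})/2$ and $\dot v_k=v_k-v_{k-1}$. Recurrence (1) reads
$$\gamma\dot v_k+\varepsilon w_k=-Ag_k+e_k,\qquad \|e_k\|\le\alpha\beta^k. \tag{12}$$
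Write $\|v\|_*^2=\langle v,A^{-1}v\rangle$ and $D=\sum\|v_k\|_*^2$. We show that $D$ is bounded in $T$. By Lemma B.1, boundary terms and terms containing $e_k$ contribute $O(1)$.

**Step 1: Dissipation.** Pair (12) with $A^{-1}p_k$ and sum by parts. The $w_k$ terms telescope, which leaves
$$\sum\langle g_k,p_k\rangle=\gamma D+O(1).$$
Moreover, $\|Ag_k\|_*^2\le\alpha\|g_k\|^2\le\alpha\langle g_k,p_k\rangle$. So (12) gives $\sum\|\dot v_k\|_*^2\le C(\varepsilon^2+\alpha)D+O(1)$. By the parallelogram identity,
$$\sum\|w_k\|_*^2\ge(1-o(1))D+O(1). \tag{13}$$

**Step 2: Energy identity.** Pairing (12) with $A^{-1}w_k$ and summing gives
$$\varepsilon\sum\|w_k\|_*^2=-\tfrac12\sum\langle g_k+g_{k+1},v_k\rangle+O(1)=\sum\tau_k+O(1). \tag{14}$$

**Step 3: Correction terms.** Let $M_k=\nabla^2f(p_k)\succeq0$ and $G=\frac12\langle\nabla f,A\nabla f\rangle$, so that $\nabla G(p_k)=M_kAg_k$. Reindexing the $\psi_k''$ terms and using (12),
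$$\sum\tau_k=\sum r_k+\frac16\sum\langle M_kw_k,\dot v_k\rangle+O(1)\le\sum r_k-\frac1{6\gamma}\sum\langle\nabla G(p_k),w_k\rangle+O(1).$$
Up to boundary terms, the last sum is the trapezoid rule for the telescoping sum $\sum\big(G(p_{k+1})-G(p_k)\big)$. Since $\|D^3G\|\le C\alpha f^{-3}$, its absolute value is at most $C\alpha\int\|v\|^3/F^2+O(1)$.

**Step 4: Conclusion.** Apply Lemma C.1, (13), (14) and $\|v\|^2\le\alpha\|v\|_*^2$:
$$(1-o(1))\varepsilon D\le\Big(\frac1{2s_*^2}+o(1)\Big)\alpha^2D+O(1)=\Big(\frac{s^2}{s_*^2}+o(1)\Big)\varepsilon D+O(1).$$
Since $s<s_*$, the sum $D$ is bounded once $\beta\ge\beta_s$. Hence $v_k\to0$. Then (12) gives $g_k\to0$, and so $p_k\to0$. ∎

## D Proof for the slow runs

If $z_0$ lies on a top eigenline of $H$, then all $z_k$ and $p_k$ stay on that line. In this section we therefore treat them as scalars. With $q_k=p_k/\alpha$ and $\omega_k=h_k/\alpha$, recurrence (1) becomes
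$$(\mathcal Dq)_k:=\Delta q_k-\beta\Delta q_{k-1}=-\varphi(q_k/\omega_k),\qquad k\ge1. \tag{15}$$
Let $q^z$ be the zero-buffer solution with $z_0=z$, so that $q_0^z=0$ and $q_1^z=z/\rho$. The limit recurrence has $\omega_k=1/\alpha$.

### D.1 Preliminary analysis

For $0\le i\le n$, put $P_i=i(n-i)/2$ and $\hat\imath=\min\{i,n-i\}$. Note that $P_i\ge n\hat\imath/4$ and $\sum_{0<i<n}\hat\imath^{-2}\le\pi^2/3$. We also use $1-\varphi(x)\le1/(2x^2)$ for $x>0$.

**Lemma D.1 (One arch).** *Let $n\ge1$ and $\varepsilon n\le1/2$. Given $q_0$, $q_n$ and $g_1,\dots,g_{n-1}$, the equations $(\mathcal Dq)_i=-g_i$ for $0<i<n$ have a unique solution. It is linear in the data and satisfies*
$$\max_{0\le i<n}|\Delta(q-P)_i|\le2\Big(\frac{|q_n-q_0|}n+\varepsilon n^2+\sum_{0<i<n}|1-g_i|\Big).$$

*Proof.* The equations determine $q$ from $q_0$ and $\Delta q_0$. The value $q_n$ is affine in $\Delta q_0$ with positive slope, which gives existence and uniqueness.

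The error $e=q-P$ satisfies $(\mathcal De)_i=1-g_i-\varepsilon\Delta P_{i-1}$. The sequence $\beta^{-i}\Delta e_i$ has increments $\beta^{-i}(\mathcal De)_i$. Its average with weights $\beta^i$ is $(q_n-q_0)/\sum_{i<n}\beta^i$. The bound now follows from $\beta^n\ge1/2$ and $|\Delta P_i|\le n/2$. ∎

**Lemma D.2 (Stability criterion).** *Let $\kappa_k>0$ be $n$-periodic with $n\sum_{k=1}^n\kappa_k<4\beta^n$. Then the $n$-step transfer matrix of $(\mathcal Dd)_k=-\kappa_kd_k$ has spectral radius below one.*

*Proof.* The determinant is $\beta^n<1$. If the claim fails, there is a nonzero real solution on $\mathbb Z$ with $d_{k+n}=\mu d_k$, where $\mu$ is real and $|\mu|\ge1$.

Suppose first that $d$ has a constant strict sign, say $d>0$. Then $\mu\ge1$, and $\zeta_k=d_{k+1}-\beta d_k$ is strictly decreasing. Since $\zeta_{k+n}=\mu\zeta_k$, every $\zeta_k$ is negative. Thus $d$ is strictly decreasing, which contradicts $\mu\ge1$.

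Otherwise, the linear interpolant of $d$ vanishes at some $t$ and at $t+n$. Normalize $d$ so that $d_j=1=\max_{[t,t+n]}|d|$ at an integer $j$. There are indices $i<j\le l$, with $i+1>t$ and $l<t+n$, such that
$$\Delta d_i\ge\frac1{j-t},\qquad \Delta d_l\le-\frac1{t+n-j}.$$
Then $l-i\le n$, and
$$\sum_{k=1}^n\kappa_k\ge\sum_{k=i+1}^l\beta^{l-k}\kappa_kd_k=\beta^{l-i}\Delta d_i-\Delta d_l\ge\frac{4\beta^n}n.$$
This contradicts the hypothesis. ∎

### D.2 An attracting long cycle

Using Lemma B.2, fix an absolute constant $\nu_0$ with $0<\nu_0<\min\{10^{-5},\,6\inf_{u\ge u_*}J(u)\}$. Set
$$n=\big\lceil\max\{2u_*/\alpha,\ \sqrt{\nu_0/\varepsilon}\}\big\rceil. \tag{16}$$
When $\rho\ge s_*\sqrt{K_\beta}$, this integer is of order $\sqrt{K_\beta}$.

**Proposition D.3.** *Let $s>s_*$. If $\beta\ge\beta_s$ and $\rho\ge s\sqrt{K_\beta}$, the limit recurrence has a solution $y$ with $y_{k+n}=-y_k$ and $y_0,\dots,y_{n-1}>0$. Its linearization over one period has spectral radius below one, and*
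$$|y_k|\le n^2,\qquad|\Delta y_k|\le n,\qquad\frac1n\sum_{k=0}^{n-1}\frac1{\alpha y_k}\le C_s\frac{\log K_\beta}\rho.$$

*Proof.* It suffices to show that every admissible parameter sequence with $\beta\to1$ has a subsequence along which the claims eventually hold with some constant.

**Step 1: Limiting parameters.** Put $u_n=\alpha n/2\ge u_*$. Pass to a subsequence on which the same entry attains the maximum in (16), $u_n\to u\in[u_*,\infty]$, and $\varepsilon n^2\to\nu$. If the first entry is maximal, then $u=u_*$ and
$$\nu\le2u_*^2/s^2<2u_*^2/s_*^2=6J(u_*).$$
If the second is maximal, then $\nu=\nu_0$. In both cases $n\to\infty$, $\varepsilon n\to0$ and $\nu/6<J(u)$.

Lemma B.2 gives an interval $I=[\xi_-,\xi_+]\subset(0,1)$ on which $\partial_\xi S(u,\cdot)<0$, such that $S(u,\cdot)+\nu/6$ is positive at $\xi_-$ and negative at $\xi_+$.

**Step 2: Candidate arches.** Put $c=(1-\xi_+)/4$ and $B=2\big(2+\nu+2/(cu_*)^2\big)$. Let $X$ be the nonempty compact convex set of tuples $(\xi,q_0,\dots,q_n)$ with
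$$\xi\in I,\qquad q_0=-q_n=\xi n/2,\qquad|\Delta(q-P)_i|\le B.$$
On $X$, for $0<i<n$,
$$|q_i-P_i|\le\frac{\xi_+n}2+B\hat\imath\le\Big(\frac{\xi_+n}{n-1}+\frac{4B}n\Big)P_i.$$
Write $g_i=\varphi(\alpha q_i)$. For large $n$, it follows that
$$\alpha q_i\ge cu_n\hat\imath,\qquad \sum_{0<i<n}(1-g_i)\le\frac2{(cu_*)^2}. \tag{17}$$
For each fixed $i$, uniformly on $X$,
$$\alpha q_i=u_n\big(i+\xi+O(1/n)\big),\qquad\alpha q_{n-i}=u_n\big(i-\xi+O(1/n)\big). \tag{18}$$

**Step 3: The matching condition.** With $c_i=1-2i/n$, define
$$\mathcal M=g_0-2\xi-\sum_{0<i<n}c_i(1-g_i)+\varepsilon\sum_{0<i<n}c_i\Delta q_{i-1}-\varepsilon\Delta q_{n-1}.$$
We have $\sum c_i=0$, and summation by parts gives
$$\sum_{0<i<n}c_i(\Delta q_i-\Delta q_{i-1})=-\Delta q_0-\Delta q_{n-1}-2\xi.$$
Hence, if $(\mathcal Dq)_i=-g_i$ for $0<i<n$, then $\mathcal M=\Delta q_0+\beta\Delta q_{n-1}+g_0$. This is the residual at $k=0$ of the antiperiodic extension of $q$.

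On $X$ we have $\Delta q_{i-1}=nc_i/2+O(1)$, so $\varepsilon\sum c_i\Delta q_{i-1}\to\nu/6$. By (17), (18) and dominated convergence,
$$\mathcal M\longrightarrow S(u,\xi)+\nu/6\quad\text{uniformly on }X.$$

**Step 4: A fixed point.** Map $(\xi,q)$ to $(\xi',q')$ as follows. Let $\xi'$ be the point of $I$ nearest to $\xi+\mathcal M$. Let $q'$ solve $(\mathcal Dq')_i=-g_i$ with $q'_0=-q'_n=\xi'n/2$. By Lemma D.1 and (17), this is a continuous self-map of $X$.

Brouwer's theorem gives a fixed point. The signs of $\mathcal M$ exclude $\xi=\xi_\pm$, so $\mathcal M=0$ there. Its antiperiodic extension $y$ solves the limit recurrence.

**Step 5: Stability and speed.** Pass to a subsequence on which the fixed points satisfy $\xi\to\bar\xi\in I$. The linearization has the $n$-periodic coefficients $\kappa_k=\alpha\varphi'(\alpha y_k)$. By (5), (17) and (18),
$$n\sum_{k=0}^{n-1}\kappa_k=2u_n\sum_{k=0}^{n-1}\varphi'(\alpha y_k)\longrightarrow4+2\partial_\xi S(u,\bar\xi)<4.$$
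For $u=\infty$, this limit is zero. Since $\beta^n\to1$, Lemma D.2 gives stability.

The bounds on $y$ and $\Delta y$ follow from the definition of $X$. Finally, (17) and $\alpha y_0=u_n\xi$ bound the stated average by a constant times
$$\frac{\log n}{nu_n}\le\frac{2\log n}{\nu_0\rho}.$$
Since $n$ is of order $\sqrt{K_\beta}$, this completes the proof. ∎

### D.3 Escape from an exponentially small neighborhood

Put $\kappa=1/200$, $\ell=\lfloor\sqrt{\kappa/\varepsilon}\rfloor$ and $k_1=\lfloor\kappa\rho/2\rfloor$. We prescribe crossing times $0=t_0<t_1<\cdots$ whose gaps $n_j=t_{j+1}-t_j$ are
$$\underbrace{1,\dots,1}_{k_1},\ 2,\ 3,\ \dots,\ \ell-1,\ \ell,\ \ell,\ \dots$$
Write $P^j_i=i(n_j-i)/2$.

**Proposition D.4.** *Let $\beta$ be close to one and $\rho\ge6000\sqrt{K_\beta}$. There is $\zeta$ with $|\zeta|<e^{-\rho/100}$ such that $q=q^\zeta$ satisfies, for all $j$,*
$$(-1)^jq_{t_j+i}\ge P_i^j/2\quad(0<i<n_j),\qquad\big|(-1)^j\Delta q_{t_j+i}-\Delta P^j_i\big|\le8\kappa\quad(0\le i<n_j).$$

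*Proof.* **Step 1: The nonlinear region is thin.** We claim that $\omega_k\le\kappa n_j$ for $k\le t_{j+1}$. If $n_j=\ell$, then
$$\omega_k\le1/\alpha\le1/(6000\sqrt\varepsilon)\le\kappa\ell .$$
Otherwise $t_{j+1}\le k_1+n_j^2$. Using $h_k\le\varepsilon k$ and $\ell/\rho\le\kappa/2$, we get
$$\omega_k\le k/\rho\le\kappa/2+n_j\ell/\rho\le\kappa n_j .$$

**Step 2: Arches between the crossings.** Let $Y$ be the set of sequences with
$$q_0=0,\qquad|q_{t_j}|\le\omega_{t_j},\qquad(-1)^jq_{t_j+i}\in[P_i^j/2,\,2P_i^j]\quad(0<i<n_j).$$
It is convex and compact in the product topology. For $q\in Y$, let $\tilde q$ agree with $q$ at every $t_j$ and solve $(\mathcal D\tilde q)_k=-\varphi(q_k/\omega_k)$ between these times.

On the $j$th gap, apply Lemma D.1 to $(-1)^j\tilde q$. By Step 1, its forcing satisfies $\sum|1-g_i|\le32\kappa^2\pi^2/3\le\kappa$. Its boundary values are at most $\kappa n_j$ in absolute value, and $\varepsilon n_j^2\le\kappa$. Thus
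$$\big|(-1)^j\Delta\tilde q_{t_j+i}-\Delta P_i^j\big|\le8\kappa. \tag{19}$$
Summing from the nearer endpoint gives, for $0<i<n_j$,
$$|(-1)^j\tilde q_{t_j+i}-P_i^j|\le\kappa n_j+8\kappa\hat\imath\le P_i^j/10.$$

**Step 3: Joining the arches.** For $j\ge1$, (19) gives
$$|(\mathcal D\tilde q)_{t_j}|\le\tfrac12\big|(n_j-1)-\beta(n_{j-1}-1)\big|+16\kappa\le\tfrac12+17\kappa<\varphi(1).$$
Define $q'$ by $q'_0=0$, by $q'=\tilde q$ between the crossing times, and by
$$q'_{t_j}=-\omega_{t_j}\varphi^{-1}\big((\mathcal D\tilde q)_{t_j}\big)\qquad(j\ge1).$$
Then $q\mapsto q'$ maps $Y$ into itself. It is continuous, because each coordinate of $q'$ depends continuously on finitely many coordinates of $q$. The Schauder–Tychonoff theorem gives a fixed point. At that point $\tilde q=q$, so $q$ solves (15) and satisfies the stated bounds.

**Step 4: The initial value.** For $1\le k\le k_1$ we have $|q_k|\le\omega_k\le\kappa$, and hence
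$$|\varphi(q_k/\omega_k)|\ge|q_k|/(\sqrt2\kappa)\ge140|q_k| .$$
So $|q_{k+1}|\ge138|q_k|-|q_{k-1}|$, and by induction $|q_{k+1}|\ge100|q_k|$. Therefore $\zeta=\rho q_1$ satisfies $|\zeta|\le\rho\,100^{-k_1}$. Since $(\log100)/400>1/100$, this is below $e^{-\rho/100}$ for large $\rho$. ∎

### D.4 Capture from a zero buffer

Zero-buffer states form only a line in the state plane, so it remains to show that some of them reach the cycle.

**Lemma D.5.** *Let $y$ solve the limit recurrence, with $y_{k+n}=-y_k$ and $y_0,\dots,y_{n-1}>0$. Suppose that its linearization over one period has spectral radius below one. Let $\Omega=\{z:q_k^z-y_k\to0\}$.*

*(i) The set $\Omega$ is open and nonempty.*

*(ii) Suppose also that Proposition D.4 applies, that $|y_k|\le n^2$ and $|\Delta y_k|\le n$, and that $n\le\ell/20$. Then $\Omega$ meets the segment between $0$ and $\zeta$.*

*Proof.* We pull a segment near the cycle back to time zero. Counting sign changes then shows that it must meet the zero-buffer line.

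**Step 1: A trapping ball.** The limit map
$$\Phi(x,x')=\big(x',(1+\beta)x'-\beta x-\varphi(\alpha x')\big)$$
is a diffeomorphism of the plane with Jacobian determinant $\beta$. Put $\delta=\frac12\min\{1,\min_k|y_k|\}$. In a suitable norm, choose a small closed ball $U$ about $(y_0,y_1)$ on which $\Phi^{2n}$ is a contraction, and whose forward orbits stay within $\delta/2$ of $y$.

The $2n$-step maps of (15) converge to $\Phi^{2n}$ uniformly on $U$. So for every large multiple $N$ of $2n$, any solution of (15) with $(q_N,q_{N+1})\in U$ converges to $y$. Conversely, a solution converging to $y$ enters the interior of $U$ at such a time. Hence $\Omega$ is open.

**Step 2: Backward escape.** If $\Delta q_k>1/\varepsilon$, then $\Delta q_{k-1}\ge(\Delta q_k-1)/\beta>1/\varepsilon$. The same holds with the opposite sign. By contrast, $|\Delta q^z_k|\le1/\varepsilon$ for all $k$ whenever $|z|\le\rho/\varepsilon$.

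There are $c_0\in U$ and $j\ge0$ such that $\Phi^{-j}(c_0)$ lies in $\{|x'-x|>1/\varepsilon\}$. Otherwise, each $\Phi^{-j}(U)$ would lie in
$$\{|x'-x|\le1/\varepsilon,\ |x|\le C+j/\varepsilon\}.$$
This set has area $O(j)$, whereas $\Phi^{-j}(U)$ has area $\beta^{-j}|U|$.

Put $m=2j+10$ and $c_1=\Phi^{2nm}(c_0)\in U$. For $c$ on the segment $[c_0,c_1]\subset U$, let $\bar q^c$ solve (15) with $(\bar q_N^c,\bar q_{N+1}^c)=c$, extended backward to time zero. For a sufficiently large multiple $N$ of $2n$, continuity gives the following.

- For $k\le N-j$, the increments $\Delta\bar q_k^{c_0}$ have one sign and absolute value above $1/\varepsilon$.
- The same holds for $\Delta\bar q_k^{c_1}$ when $k\le N-2nm-j$.
- For $N-2nm\le k\le N$, we have $|\bar q_k^{c_1}-y_k|\le\delta$.

**Step 3: Counting nodes.** Call $k$ a *node* of a sequence $d$ if $d_{k-1}\ne0$ and $d_{k-1}d_k\le0$. Let $Z(z,c)$ count the nodes of $d=q^z-\bar q^c$ in $[1,N]$.

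Suppose that $\Omega$ misses the segment between $0$ and some $z_*$. Then, on the rectangle of parameters $(z,c)$, the two solutions are distinct. By invertibility, $(d_{k+1},d_k)$ never vanishes. Let $\theta_k$ be its polar angle.

Rotating $(d_k,d_{k-1})$ by $\pi/2$ gives $(-d_{k-1},d_k)$, which has the same second coordinate as $(d_{k+1},d_k)$. If $d_k=0$, then $d_{k+1}=-\beta d_{k-1}$, so these two vectors have the same direction. We can therefore lift the angles continuously over the rectangle so that
$$|\theta_k-\theta_{k-1}-\pi/2|<\pi,\qquad\lfloor\theta_k/\pi\rfloor=\lfloor\theta_{k-1}/\pi+1/2\rfloor .$$
The integer $\lfloor\theta_k/\pi\rfloor$ increases by one at each node and is otherwise unchanged. Hence $|Z-(\theta_N-\theta_0)/\pi|<1$.

For fixed $c$, the vector $(d_1,d_0)$ moves along a straight segment as $z$ varies, so $\theta_0$ changes by less than $\pi$. For fixed $z$, the same holds for $\theta_N$ as $c$ varies. It follows that
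$$|Z(0,c_1)-Z(0,c_0)-Z(z_*,c_1)+Z(z_*,c_0)|\le8.$$
Since $q^0=0$, Step 2 gives $Z(0,c_1)\ge2m$ and $Z(0,c_0)\le j+1$. Thus
$$Z(z_*,c_1)\ge2m-j-9. \tag{20}$$

**Step 4: Part (i).** Take $z_*$ so large that $q_k^{z_*}>\bar q_k^{c_1}$ for $1\le k\le N$. This is possible because $q_k^{z_*}\ge z_*/\rho-k^2$. Then $Z(z_*,c_1)\le1$, which contradicts (20).

**Step 5: Part (ii).** Take $z_*=\zeta$, and choose $N$ so large that all gaps near $[N-2nm,N]$ equal $\ell$. Up to time $N-2nm-j$, the difference $d=q^\zeta-\bar q^{c_1}$ is strictly monotone by Step 2. So it has at most $j+1$ nodes up to time $N-2nm$.

Afterward, $|\bar q^{c_1}|\le2n^2$ and $|\Delta\bar q^{c_1}|\le2n$. At distance at least $\ell/16$ from all crossing times, $|q^\zeta|\ge\ell^2/128>2n^2$, so $d$ has the sign of $q^\zeta$. Within distance $\ell/8$ of a crossing time, $\Delta q^\zeta$ has one sign and absolute value at least $\ell/4>2n$, so $d$ is strictly monotone.

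Each crossing time therefore accounts for at most one node, and
$$Z(\zeta,c_1)\le j+3+2nm/\ell\le j+3+m/10.$$
This again contradicts (20). ∎

**Proof of Theorems 3.1(b) and 3.2(a).** Apply Lemma D.5(i) to the cycle of Proposition D.3. By (2), every $z_0\in\Omega$ on a top eigenline satisfies
$$\lim_{T\to\infty}V_T=\frac{\|b\|}n\sum_{k=0}^{n-1}\frac1{\sqrt{1+\alpha^2y_k^2}}\le C_s\|b\|\frac{\log K_\beta}\rho .$$
In rank one, the corresponding starting points $x_0$ form an open set. This proves Theorem 3.1(b).

For Theorem 3.2(a), take $C_0=\max\{6000,\,2s_*,\,2u_*/\sqrt{\nu_0}\}$. Then the second entry in (16) is maximal, and $\nu_0<10^{-5}$ gives $n\le\ell/20$ for $\beta$ close to one. By Proposition D.4 and Lemma D.5(ii), the open set $\Omega\cap\{|z|<e^{-\rho/100}\}$ is nonempty. ∎

## E Proof of the lower bound on the radius

**Proof of Theorem 3.2(b).** Put $F_k=\sqrt{h_k^2+\|p_k\|^2}$. Each eigencoordinate $y_k$ of $p_k$ satisfies
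$$(\mathcal Dy)_k=-a_ky_k,\qquad a_k=a/F_k,\qquad0<a\le\alpha\le4\gamma(1-\delta/2).$$
Assume that $\|p_k\|\le\varepsilon^3$ for $k\le T$. We bound $y_k$ for $k\le T+1$, uniformly in $a$ and $T$.

**Step 1: The initial transient.** Let $k_0$ be the first $k\ge1$ with $\alpha/h_k\le4\gamma(1-\delta/4)$. For $1\le k<k_0$ we have $h_k<1-\delta/4$. Hence $e^{-\varepsilon k}>\delta/4$ and
$$h_k\ge1-e^{-\varepsilon k}\ge\delta\varepsilon k/4 .$$
Also $\alpha/h_k\ge3/2$. One update therefore multiplies $\max\{|y_{k-1}|,|y_k|\}$ by at most $3+\alpha/h_k\le12\rho/(\delta k)$. Since $x^k/k!\le e^x$, we obtain
$$|y_k|\le e^{12\rho/\delta}|y_1|\qquad(k\le k_0).$$

**Step 2: The buffer fills.** Let $N$ be the last $k$ with $\beta^k\ge\varepsilon^3$. For small $\varepsilon$, we have $k_0\le N\le\varepsilon^{-2}$. For $k\le N$,
$$h_{k+1}^2-h_k^2\ge\varepsilon^5\ge\|p_k\|^2,$$
so $F_{k+1}\ge F_k$ and $a_{k+1}\le a_k$. For $k\ge k_0$, define
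$$E_k(x,x')=(x'-x)^2+\frac{a_k}{4\gamma-a_k}(x+x')^2 .$$
Multiplying the recurrence by $y_{k+1}-y_{k-1}$ gives
$$(\gamma-a_k/4)\big[E_k(y_k,y_{k+1})-E_k(y_{k-1},y_k)\big]=-\tfrac\varepsilon2(y_{k+1}-y_{k-1})^2\le0.$$
Moreover, $E_{k+1}\le E_k$ pointwise in this range. Hence $|\Delta y_k|^2\le E_{k_0}(y_{k_0-1},y_{k_0})$ for $k_0\le k\le N$, and
$$|y_k|\le C_\delta\varepsilon^{-2}e^{12\rho/\delta}|y_1|\qquad(k\le N+1).$$

**Step 3: The tail.** For $k>N$ we have $|1-1/F_k|\le2\varepsilon^3$ and
$$y_{k+1}-(1+\beta-a)y_k+\beta y_{k-1}=a(1-1/F_k)y_k .$$
The characteristic roots $\mu_1,\mu_2$ of the left side lie in the open unit disc, and their product is $\beta$. The impulse response $G_j=\sum_{i=0}^j\mu_1^i\mu_2^{j-i}$ satisfies $|G_j|\le1/(1-\sqrt\beta)\le2/\varepsilon$ and
$$a\sum_j|G_j|\le\frac a{(1-|\mu_1|)(1-|\mu_2|)}\le\max\{1,\ 2/\delta,\ 16/\varepsilon^2\}.$$
The three entries correspond to positive, negative and nonreal roots.

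For small $\varepsilon$, the perturbation therefore has gain at most $1/2$ in the supremum norm. Variation of constants gives
$$|y_k|\le(8/\varepsilon)\max\{|y_N|,|y_{N+1}|\}\qquad(N\le k\le T+1). \tag{21}$$

**Step 4: Closing the induction.** Sum the squared bounds over the coordinates. Since $\rho\ge\varepsilon^{-1/2}$, powers of $\varepsilon$ can be absorbed into the exponential. This gives $\|p_k\|\le e^{C'_\delta\rho}\|z_0\|$ for $k\le T+1$.

If $\|z_0\|\le e^{-C_\delta\rho}$ with $C_\delta$ large enough, the assumption $\|p_k\|\le\varepsilon^3$ therefore holds for all $k$ by induction. Variation of constants then gives $\limsup|y_k|\le\frac12\limsup|y_k|$, so $p_k\to0$.

Finally, if $m_0=\nabla L(x_0)$, then $h_k=1$ for all $k$ and $p_0=p_1=z_0$. Step 3 applies with $N=0$, and (21) closes the same induction whenever $\|z_0\|\le\varepsilon^4/8$. ∎
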